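\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lc}{L_{\mathrm{cap}}}
\newcommand{\Ld}{L_{\mathrm{dat}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Beyond the Pilot Range: Exact Minimax Limits\\ for Extrapolating Neural Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws are used to forecast the loss of a large training run from small pilot runs. We determine how accurate such a forecast can be in Gaussian feature regression, the standard solvable model of neural scaling. The forecaster receives $n$ labeled examples, may process them in any way, and must predict the loss at width or sample size $M=Rn$ for an unknown target. For smooth decreasing spectral profiles, we prove that the minimax relative error is $n^{-\omega/2+o(1)}$, where $\omega$ is a harmonic measure determined by the spectrum and by $R$. For eigenvalues $j^{-q}$, the parametric exponent $1/2$ survives exactly up to $R=q/(q-1)$. For $q=2$ the error is $n^{-\min\{1/2,\,1/R\}+o(1)}$. When $R$ grows and the eigenvalues are of order $j^{-q}$, a consistent forecast exists if and only if $M=o(n(\log n)^{2/q})$. Far beyond this horizon, the loss cannot be predicted within any constant factor. The upper bounds are attained by convex fitting of the pilot resolvent. The lower bounds hold against every use of the raw pilot data.
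\end{abstract}

\section{Introduction}

Large models are planned by measuring the loss $L$ of small ones and extending a fitted law, typically
\begin{equation}\label{eq:classical}
L(N,D)=E_\infty+A_NN^{-\alpha_N}+A_DD^{-\alpha_D},
\end{equation}
to a larger model size $N$ and dataset size $D$ \cite{kaplan,hoffmann}. Measured curves bend away from~\eqref{eq:classical}, and richer parametric forms continue to be proposed \cite{caballero,videau}. How far small experiments can be trusted is an active empirical question \cite{lourie}. The conditions under which scaling laws break down are listed among the open problems of high-dimensional statistics \cite{maleki}.

Solvable models trace scaling laws to the spectrum of a feature covariance and to the energy of the target along its eigenvectors \cite{bordelon,maloney,bahri,paquette}. In this setting, Zhao and Ren \cite{zhao} expand the finite-capacity loss into three powers. They show that fitting the expansion on a narrow pilot grid is ill-conditioned, and they recommend a three-parameter fit instead. Their conditioning bound concerns one parametrization and one kind of measurement. It leaves open whether a different method, with access to the pilot data and not only to the pilot losses, could forecast much further.

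The corresponding question has a complete answer for species discovery. From $n$ observations, the number of species seen in $Rn$ observations can be predicted at the parametric rate up to $R=2$ \cite{good}. It can be predicted consistently up to $R$ of order $\log n$ \cite{osw}. The exact rate in between is $n^{-1/R}$, which Polyanskiy and Wu proved by complex analysis \cite{pw}. Species discovery is closely related to a learner that memorizes its inputs \cite{hutter}. For regression, random-matrix risk estimates \cite{jacot} have been used to predict scaling exponents \cite{wei}. The closest statistical results estimate the loss of the best linear predictor from fewer examples than dimensions \cite{kong}, or show that this is impossible for an arbitrary unknown covariance \cite{verzelen}. We know of no earlier minimax rate for forecasting a regression learning curve at a larger finite budget.

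\begin{table}[t]
\centering\small
\caption{Forecasting at budget $M=Rn$ from $n$ examples. Factors $n^{o(1)}$ are omitted from the errors.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Problem & Error $n^{-1/2}$ up to & Error for larger $R$ & Horizon\\
\midrule
Species discovery \cite{good,osw,pw} & $R=2$ & $n^{-1/R}$ & $n\log n$\\
Regression, eigenvalues $j^{-q}$ & $R=q/(q-1)$ & $n^{-\omega/2}$, $\omega\asymp R^{-q/2}$ & $n(\log n)^{2/q}$\\
Regression, eigenvalues $j^{-2}$ & $R=2$ & $n^{-1/R}$ & $n\log n$\\
\bottomrule
\end{tabular}
\end{table}

This paper solves the forecasting problem for Gaussian features, along both the capacity axis and the data axis (Table~\ref{tab:summary}). Our contributions are the following.
\begin{enumerate}
\item[(1)] \emph{What a pilot sample reveals (Section~\ref{sec:fit}).} Both loss curves are determined by two Stieltjes transforms. A convex program recovers these transforms at the parametric rate on an explicit region of the complex plane (Proposition~\ref{prop:fit}).
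\item[(2)] \emph{What it hides (Section~\ref{sec:hide}).} We construct pairs of targets whose transforms nearly agree on that region, and we prove that no statistic of the raw data separates them (Proposition~\ref{prop:tv} and Lemma~\ref{lem:rational}). This is the main technical step.
\item[(3)] \emph{The exact exponent and horizon (Section~\ref{sec:main}).} The two bounds match (Theorems~\ref{thm:exponent} and~\ref{thm:horizon}). For large $R$, the optimal exponent is at least twice the one that pilot loss curves can guarantee (Remark~\ref{rem:curves}).
\end{enumerate}

Several tools come from earlier work. Our estimator adapts El Karoui's inversion of the Marchenko--Pastur equation \cite{elkaroui} to labeled data; see also \cite{arizmendi}. The role of harmonic measure in analytic continuation is classical \cite{demanet,trefethen}, as is the use of Blaschke products as extremal functions \cite{fisher}. The variance profile in our lower bound is a form of the Ledoit--P\'ech\'e overlap formula \cite{ledoit}, and we use the eigenvalue rigidity theorem of Knowles and Yin \cite{knowles}.

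Section~\ref{sec:setup} defines the model, and Section~\ref{sec:discussion} discusses consequences and limitations. Complete proofs are in Appendices~\ref{app:setup}--\ref{app:main}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

Throughout, $n$ is large and $\C_+$ is the open upper half-plane. The \emph{slit plane} is $\C\setminus(-\infty,0]$. Positive constants $c,C$ may depend on the fixed parameters of a statement, but never on $n$, on the budget or on the target.

\subsection{Data Distribution and Spectral Transforms}

Let $(e_j)_{j\ge1}$ be an orthonormal basis of a real Hilbert space, and let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable. An example consists of a feature vector and a label,
\[
X=\sum_{j\ge1}\sqrt{\lambda_j}\,\gamma_je_j,\qquad Y=\sum_{j\ge0}b_j\gamma_j,
\]
where the $\gamma_j$ are independent standard Gaussians and $\sum_jb_j^2<\infty$. The term $j=0$ is label noise, and we set $\lambda_0=0$. We call $b$ the target. Define
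\[
S(\kappa)=\sum_{j\ge0}\frac{b_j^2}{\lambda_j+\kappa},\qquad
d(\kappa)=\sum_{j\ge1}\frac{\lambda_j}{\lambda_j+\kappa},\qquad
\Phi_n(\kappa)=\frac1n\sum_{j\ge1}\frac{\lambda_j^2}{|\lambda_j+\kappa|^2}.
\]
The \emph{resolution} at budget $M$ is the solution $\mu_M>0$ of $d(\mu_M)=M$. A spectrum is \emph{$(n,A)$-regular}, for $A\ge1$, if
\[
d(A)\le n/2,\qquad \lambda_{3n}\ge1/A,\qquad \textstyle\sum_j\lambda_j\le n^A.
\]

\subsection{Spectral Reduction of the Loss Curves}

The loss of a predictor is its mean squared error on a fresh example.
\begin{itemize}
\item The \emph{capacity curve} $\Lc(M)$ is the expected loss of the best linear predictor in $M$ random features $\sum_jW_{ij}\langle X,e_j\rangle$. The weights $W_{ij}$ are independent standard Gaussians.
\item The \emph{data curve} $\Ld(M)$ is the expected loss of the minimum-norm linear interpolant of $M$ examples.
\end{itemize}
Neither curve depends on the eigenbasis or on a common rescaling of the eigenvalues. For least squares with $N$ random features and $D>N+1$ examples, the usual Gaussian regression formula gives
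\begin{equation}\label{eq:joint}
L(N,D)=\Lc(N)\,\frac{D-1}{D-N-1}.
\end{equation}
Every statement below about the relative error for $\Lc$ therefore holds for this joint surface.

\begin{lemma}[Spectral Form of the Loss Curves]\label{lem:curves}
Suppose that a rescaling of the spectrum is $(M,A)$-regular. With $\mu=\mu_M$, uniformly in the target,
\[
\Lc(M)=\bigl(1+O(M^{-1/2})\bigr)\mu S(\mu),\qquad
\Ld(M)=\frac{M\mu S'(\mu)}{d'(\mu)}+O(M^{-1/2})\,\mu S(\mu).
\]
Moreover $cM\le-\mu d'(\mu)\le M$, and $\Ld(M)\le C\Lc(M)$.
\end{lemma}

These deterministic equivalents are known \cite{derezinski,cheng}. We prove them in Appendix~\ref{app:setup} because we need uniformity in the target. The quantity $-\mu^2S'(\mu)=\sum_jb_j^2\mu^2/(\lambda_j+\mu)^2$ is the spectral risk of \cite{zhao} plus the noise floor.

\subsection{Structural Assumptions and Minimax Error}

A forecast is any function $\widehat L$ of $n$ independent examples, possibly randomized. This covers every sweep over models, optimizers and hyperparameters whose training and evaluation data total $n$ examples.

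Fix a set of spectra and one of the two curves $L\in\{\Lc,\Ld\}$. The \emph{minimax error} $\mathcal E_n(M)$ is the infimum of those $\delta$ for which some forecast satisfies
\[
\PP\bigl(|\widehat L-L(M)|\le\delta\,\Lc(M)\bigr)\ge\tfrac23
\]
for every spectrum in the set, every eigenbasis and every target. All our results hold for both curves. The unit $\Lc(M)$ is comparable to $\Ld(M)$ in the usual regime $\lambda_j\asymp j^{-q}$, $b_j^2\asymp j^{-r}$ with $1<r<q+1$.

We use two sets of spectra. The first consists of a single known spectrum, which may be curved on logarithmic axes.

\begin{assumption}[Smooth Spectral Profile]\label{as:profile}
Up to rescaling, $\lambda_j=\ell(j/n)$. The profile $\ell:(0,\infty)\to(0,\infty)$ is $C^1$, satisfies $\ell'<0$, and is integrable at infinity. As $t\downarrow0$, $\ell(t)$ tends to infinity at most polynomially in $1/t$.
\end{assumption}

\begin{assumption}[Approximate Power Law]\label{as:power}
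For a fixed $q>1$, the spectrum is unknown and satisfies $j^{-q}\le\lambda_j\le6^qj^{-q}$ for all $j$.
\end{assumption}

Under Assumption~\ref{as:profile} with $M\asymp n$, or under Assumption~\ref{as:power} with $M\ge n$, suitable rescalings are $(n,A)$-regular and $(M,A)$-regular for a fixed $A$.

\section{Resolvent Fitting and the Visible Region}\label{sec:fit}

Let $y\in\R^n$ be the vector of pilot labels and let $G=(\langle X_i,X_k\rangle/n)_{i,k\le n}$. Put
\[
H(z)=(G+z)^{-1},\qquad m(z)=\tfrac1n\tr H(z),\qquad T(z)=\tfrac1n\,y^\top H(z)y.
\]
The statistic $T(z)$ approximates $S(1/m(z))$, also for complex $z$.

Fix a compact set $\mathcal K\subset\C_+$. Among the functions $\widehat S(\kappa)=\int\widehat\rho(\mathrm d\lambda)/(\lambda+\kappa)$, with $\widehat\rho$ a nonnegative measure on $[0,\infty)$, minimize
\begin{equation}\label{eq:fit}
\sup_{z\in\mathcal K}\bigl|T(z)-\widehat S(1/m(z))\bigr|
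\end{equation}
to within $n^{-1}\sup_{\mathcal K}|T|$. This problem is convex in $\widehat\rho$. Define $\widehat d/n$ in the same way, with $1-zm(z)$ in place of $T(z)$. Solve $\widehat d(\widehat\mu)=M$ and output
\begin{equation}\label{eq:forecast}
\widehat L_{\mathrm{cap}}=\widehat\mu\,\widehat S(\widehat\mu),\qquad
\widehat L_{\mathrm{dat}}=M\widehat\mu\,\widehat S'(\widehat\mu)/\widehat d'(\widehat\mu).
\end{equation}
If there is no solution, output zero.

\begin{proposition}[Recovery on the Visible Region]\label{prop:fit}
Fix $A$, $\delta>0$ and a compact set $\mathcal C\subset\C_+$, and put $\epsilon_n=n^{-1/2}\log n$. There is a compact set $\mathcal K$ with the following property. If the spectrum is $(n,A)$-regular and $\Phi_n\le1-\delta$ on $\mathcal C$, then with probability at least $1-C/\log^2n$,
\[
\widehat S(1)\le CS(1),\qquad \sup_{\mathcal C}|\widehat S-S|\le C\epsilon_nS(1),
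\]
and the same bounds hold for $\widehat d$ and $d$.
\end{proposition}

\section{Indistinguishable Targets and the Blind Region}\label{sec:hide}

We now show that the visible region $\{\Phi_n<1\}$ accounts for all the information that matters. Our hard targets use a few modes, whose eigenvectors are hidden among those of a large block that is independent of the label.

\subsection{A Total Variation Bound for the Raw Data}

Let $\pi$ be one of the following measures, and let the \emph{block} be a corresponding set of modes.
\begin{itemize}
\item \emph{Smooth block.} The measure $\pi$ is the image under $\ell$ of Lebesgue measure on $[t_0,t_1]$, where $t_0>0$ and $t_1-t_0\ge2$. The block consists of the modes with $t_0n<j\le t_1n$, with $O(\log n)$ of them removed.
\item \emph{Flat block.} The measure is $\pi=4\delta_1$. The block consists of $4n$ modes with eigenvalue $1$.
\end{itemize}
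Define
\[
\Phi_\pi(\kappa)=\int\frac{\lambda^2\,\pi(\mathrm d\lambda)}{|\lambda+\kappa|^2},\qquad
\mathcal W_\pi=\{\kappa\in\C:\Phi_\pi(\kappa)>1\}.
\]
Take $K=O(\log n)$ further modes, with eigenvalues $a_k\in[0,\max\operatorname{supp}\pi]$. A mode with $a_k=0$ is additional label noise. For real numbers $\Delta_k$, put
\[
f(\kappa)=\sum_{k\le K}\frac{\Delta_k}{a_k+\kappa}.
\]
We form two models, indexed by $+$ and $-$. Both have the same spectrum and unit label noise. They place energy $\max\{\pm\Delta_k,0\}$ on the $k$th further mode and none on any other mode. Their transforms therefore satisfy $S^+-S^-=f$.

Apply a uniformly random rotation to the eigenvectors of the block and of the further modes with $a_k>0$, within their joint span. Let $\PP^\pm$ be the resulting laws of the $n$ examples.

\begin{proposition}[Indistinguishability of the Raw Data]\label{prop:tv}
For every fixed neighborhood $\mathcal N$ of $\partial\mathcal W_\pi$,
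\[
\mathrm{TV}(\PP^+,\PP^-)\le C(K+\beta_n)\sum_{k\le K}a_k\sqrt{|\Delta_k|}+C\sqrt n\,\sup_{\mathcal N}|f|,
\]
where $\beta_n=n^{o(1)}$ for a smooth block and $\beta_n=1$ for a flat block.
\end{proposition}

\begin{proof}[Proof Sketch]
The labels and the Gram matrix $G$ of the rotated features are sufficient. Given $G$, each latent column has almost the score of a Gaussian vector with covariance $v_k(G)$, for an explicit function $v_k$. The two scores have norm of order $\sqrt n$ and differ by $n^{o(1)}$. An integration by parts then reduces the problem to the difference $\sum_k\Delta_kv_k(G)$ of label covariances, which is controlled by $f$ near $\partial\mathcal W_\pi$. The comparison of scores uses convexity of the logarithm of a spherical integral. Convexity makes the score of $G$, up to an explicit term, monotone in the eigenvalue, so local averages determine it pointwise. See Appendix~\ref{app:hide}.
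\end{proof}

\subsection{Extremal Perturbations of the Target}

\begin{lemma}[Extremal Rational Functions]\label{lem:rational}
Let $\mathcal W$ be a bounded simply connected domain, symmetric about $\R$. Let $E\subset\mathcal W\cap(-\infty,0)$ be a compact interval of positive length, and let $\mu\in\mathcal W$ be positive. Let $h$ be the probability that planar Brownian motion from $\mu$ hits $E$ before leaving $\mathcal W$. For every $0<\varepsilon<h/4$ there are rational functions $f_n$, vanishing at infinity, such that:
\begin{enumerate}
\item[(i)] $f_n$ has $O(\log n)$ poles, all simple and in $E$, with real residues of size at most $n^{-\varepsilon}$;
\item[(ii)] $|f_n|\le n^{-1/2-\varepsilon}$ on a fixed neighborhood of $\C\setminus\mathcal W$;
\item[(iii)] $|f_n(x_n)|$ and $|f_n'(x_n)|$ are at least $n^{-(1-h)/2-4\varepsilon}$ for large $n$, along every real sequence $x_n\to\mu$.
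\end{enumerate}
The poles can be chosen in any prescribed $O(1/n)$-dense subset of $E$.
\end{lemma}

\section{Minimax Exponent and Extrapolation Horizon}\label{sec:main}

\subsection{Exact Exponent at a Fixed Extrapolation Ratio}

Under Assumption~\ref{as:profile}, define the limiting function $\Phi$ and the limiting resolution $\mu(R)$ by
\[
\Phi(\kappa)=\int_0^\infty\frac{\ell(t)^2\,\mathrm dt}{|\ell(t)+\kappa|^2},\qquad
\int_0^\infty\frac{\ell(t)\,\mathrm dt}{\ell(t)+\mu(R)}=R.
\]
The exponent is the harmonic measure
\begin{equation}\label{eq:omega}
\omega(R)=\PP\bigl(\text{planar Brownian motion from $\mu(R)$ reaches $\{\Phi\le1\}$ before $(-\infty,0]$}\bigr).
\end{equation}

\begin{theorem}[Minimax Extrapolation Exponent]\label{thm:exponent}
Under Assumption~\ref{as:profile}, for every fixed $R\ge1$,
\[
\mathcal E_n(\lfloor Rn\rfloor)=n^{-\omega(R)/2+o(1)}.
\]
For every $\varepsilon>0$, the forecast~\eqref{eq:forecast} with a suitable set $\mathcal K$ has error at most $n^{-\omega(R)/2+\varepsilon}$.
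\end{theorem}

\begin{proof}[Proof Sketch]
The function $(\widehat S-S)/S(1)$ is analytic and locally bounded on the slit plane. It is nearly as small as $n^{-1/2}$ on the visible region, so the two-constants theorem gives the upper bound. For the lower bound, apply Lemma~\ref{lem:rational} to the blind region $\mathcal W_\pi$ of a long smooth block, and then apply Proposition~\ref{prop:tv}. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Power-Law Spectra]\label{cor:power}
Let $\lambda_j=j^{-q}$ with $q>1$, and put $R_\star=q/(q-1)$. Then $\omega(R)=1$ if and only if $R\le R_\star$. For $R>R_\star$,
\begin{equation}\label{eq:sandwich}
\min\Bigl\{1,\frac4\pi\arcsin R^{-q/2}\Bigr\}\le\omega(R)\le\frac4\pi\arctan\bigl((R_\star/R)^{q/2}\bigr).
\end{equation}
For $q=2$ we have $\omega(R)=\min\{1,2/R\}$.
\end{corollary}

\begin{remark}[The Cost of Using Only Pilot Losses]\label{rem:curves}
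Suppose that a forecaster sees only the spectral curve $\kappa S(\kappa)$ at the pilot resolutions $\kappa\ge\mu(1)$, with arbitrary relative errors of size $n^{-1/2}$. Apply Lemma~\ref{lem:rational} to domains that exhaust $\C\setminus[\mu(1),\infty)$. For $\lambda_j=j^{-q}$, the harmonic measure of the removed ray is $\frac2\pi\arcsin R^{-q/2}$. This forecaster therefore has worst-case error at least $n^{-\frac1\pi\arcsin R^{-q/2}-o(1)}$. By~\eqref{eq:sandwich}, for large $R$ the error of~\eqref{eq:forecast} is at most the square of that quantity, up to $n^{o(1)}$.
\end{remark}

\subsection{The Horizon of Consistent Forecasting}

\begin{theorem}[Extrapolation Horizon]\label{thm:horizon}
Under Assumption~\ref{as:power}, let $M=M_n\ge n$ and put $M_\star=n(\log n)^{2/q}$.
\begin{enumerate}
\item[(i)] $\mathcal E_n(M)\le C\exp\bigl(-c(M_\star/M)^{q/2}\bigr)$.
\item[(ii)] If $M/M_\star$ is bounded away from zero, then so is $\mathcal E_n(M)$.
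\item[(iii)] If $M/M_\star\to\infty$, there are two targets with a common spectrum and a random eigenbasis such that
\[
\mathrm{TV}(\PP^+,\PP^-)\to0\qquad\text{and}\qquad L^+(M)/L^-(M)\to\infty.
\]
\end{enumerate}
In particular, $\mathcal E_n(M)\to0$ if and only if $M=o(n(\log n)^{2/q})$.
\end{theorem}

\begin{proof}[Proof Sketch]
In units of the pilot resolution, $\mu_M\asymp(n/M)^q$. Near the tip of the slit, harmonic measure is of order $\sqrt{\mu_M}$, so the accuracy $n^{-1/2}$ degrades to $\exp(-c\sqrt{\mu_M}\log n)$. For the converse we use a flat block and a Chebyshev polynomial of degree $\log n$. In one model most of the loss is irreducible noise. In the other it is learned once the resolution falls well below $1/\log^2n$. See Appendix~\ref{app:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The ill-conditioning found in \cite{zhao} reflects a limit on the information in the pilot sample. In this model, no choice of functional form, optimizer or diagnostic extends the range of consistent forecasts beyond a factor $(\log n)^{2/q}$. At a fixed ratio $D/N$ in~\eqref{eq:joint}, this is a factor $(\log n)^{4/q}$ in the compute $6ND$, relative to a run that uses all $n$ pilot examples. A guarantee that reaches further needs additional information or a restriction on the target, such as a parametric law for its mode energies.

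Within the horizon, the choice of measurement matters. The pilot Gram matrix gives access to complex resolutions, and these improve the exponent over what loss curves can guarantee.

Our results are worst-case over targets, and they measure error relative to the whole loss, including the noise floor. They assume Gaussian features and linear training, and they do not cover learned features. The lower bounds use the fact that the eigenvectors are unknown. A large unlabeled sample can remove this obstacle \cite{kong}. We have not tested the estimator empirically.

\appendix

\section{Proofs for Section~\ref{sec:setup}: Problem Setup and Preliminaries}\label{app:setup}

Let $u_j\in\R^n$ list the values of $\gamma_j$ over $n$ examples. These columns are independent standard Gaussian vectors, and
\[
G=\frac1n\sum_j\lambda_ju_ju_j^\top,\qquad y=\sum_jb_ju_j.
\]
Put $Z(\kappa)=\kappa(1-d(\kappa)/n)$. Direct computation gives
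\begin{equation}\label{eq:Z}
\im Z(\kappa)=(1-\Phi_n(\kappa))\im\kappa,\qquad
\frac{Z(\kappa)-Z(\kappa')}{\kappa-\kappa'}=1-\frac1n\sum_j\frac{\lambda_j^2}{(\lambda_j+\kappa)(\lambda_j+\kappa')}.
\end{equation}

\subsection{Supporting Resolvent Estimates}

\begin{lemma}[Resolvent Estimates Uniform in the Target]\label{lem:global}
Let the spectrum be $(n,A)$-regular. Let $z$ range over the union of $[0,1]$ and a fixed compact subset of $\C_+$. Then $\kappa_z=1/\E m(z)$ stays in a compact subset of the slit plane, and
\[
\Var m\le\frac Cn,\qquad \Var T\le\frac{CS(1)^2}n,\qquad
|\E T-S(\kappa_z)|\le\frac{CS(1)}n,\qquad |z-Z(\kappa_z)|\le\frac Cn.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Moment bounds.} Put $W=(G+A)^{-1}$, and let $v$ be an independent uniform unit vector. Each of
\[
\chi=1+\|G^{-1}\|,\qquad \frac{y^\top Wy}{nS(1)},\qquad \frac1{v^\top Wv}
\]
has bounded moments of every fixed order.

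For the first, $G$ dominates the Wishart matrix $(An)^{-1}\sum_{j\le3n}u_ju_j^\top$, whose inverse has bounded norm moments.

For the second, $Ay^\top Wy/n$ is the minimum over $\theta$ of $n^{-1}\sum_i(y_i-\langle\theta,X_i\rangle)^2+A|\theta|^2$. Evaluate this at the population minimizer. The result is at most $AS(A)$ times the maximum of $1$ and a normalized chi-squared variable.

For the third, Jensen's inequality for the sample covariance gives $\E\tr(GW)\le d(A)\le n/2$. By interlacing, replacing one example changes $\tr(GW)$ by at most $1$. Since $A\tr W=n-\tr(GW)$, bounded differences give $\tr W\ge n/(4A)$ outside an event of probability $e^{-cn}$. As $\|W\|\le1/A$, concentration on the sphere then gives $v^\top Wv\ge c$ outside an event of probability $Ce^{-cn}$. On that event we use $1/(v^\top Wv)\le A+\tr G$, which has polynomially bounded moments.

Let $\varphi=\arg z$, with $\varphi=0$ for real $z$. For $g>0$, each of the numbers $w=1$ and $w=1/(g+z)$ satisfies $\re(e^{i\varphi/2}w)\ge c|w|$. Hence
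\[
|v^\top Hv|\ge c\,v^\top Wv,\qquad |1+\lambda\E m|\ge c(1+\lambda)\quad(\lambda\ge0),\qquad \|HW^{-1}\|\le C\chi.
\]
This also proves the claim about $\kappa_z$.

\emph{Step 2: Variances.} By the Schur complement formula, deleting example $i$ changes $y^\top Hy$ by $(Hy)_i^2/H_{ii}$ and changes $\tr H$ by $(H^2)_{ii}/H_{ii}$. The second change is at most $C\chi^2$ in modulus. By rotation invariance, the first has the law of $(v^\top Hy)^2/(v^\top Hv)$. Since $|Hy|^2\le C\chi^2y^\top Wy$, Step 1 bounds its second moment by $CS(1)^2$. The Efron--Stein inequality gives both variance bounds.

\emph{Step 3: Means.} Put $t_j=u_j^\top Hy/n$. Gaussian integration by parts in $u_j$ gives
\[
\E t_j=b_j\E m-\lambda_j\E[mt_j]-\lambda_jn^{-2}\E[u_j^\top H^2y].
\]
Solve for $\E t_j$, multiply by $b_j$ and sum. With $\tilde y=\sum_jb_j\lambda_j(1+\lambda_j\E m)^{-1}u_j$, we obtain
\[
\E T=S(\kappa_z)-\E\bigl[(m-\E m)\,\tilde y^\top Hy/n\bigr]-n^{-2}\E[\tilde y^\top H^2y].
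\]
The coefficients of $\tilde y$ are at most $C|b_j|$ in modulus. By polarization, Step 2 gives $\Var(\tilde y^\top Hy/n)\le CS(1)^2/n$. So the middle term is $O(S(1)/n)$. The last term has the same bound by Step 1.

Finally, apply this estimate to the target $y=u_j$, for which $S(1)=1/(1+\lambda_j)$. Multiply by $\lambda_j/n$ and sum over $j$. Since $d(1)\le Ad(A)$, this gives
\[
1-z\E m=\E\tr(GH)/n=d(\kappa_z)/n+O(1/n),
\]
which is the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curves} (Spectral Form of the Loss Curves)}

Write $n=M$ in this proof, and rescale so that the spectrum is regular. Then $2/A\le\mu\le A$, and at least $2n$ eigenvalues lie in $[1/A,A]$. Hence $-d'\asymp n$ on compact subsets of $(0,\infty)$. Also $-\mu d'(\mu)\le d(\mu)=n$.

For $z\in[0,1]$, let $\kappa(z)>0$ solve $z/\kappa+d(\kappa)/n=1$. This function has bounded first and second derivatives, with $\kappa(0)=\mu$ and $\kappa'(0)=-n/(\mu d'(\mu))$. Lemma~\ref{lem:global} gives $\kappa_z=\kappa(z)+O(1/n)$.

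\emph{Step 1: The capacity curve.} Let $u_j$ be the $j$th column of random weights, and let $G_{-j}$ omit the $j$th term of $G$. The best loss is the squared distance from $b$ to the row space of the matrix with columns $\sqrt{\lambda_j}u_j$. By sign symmetry, the expected projection onto this space is diagonal. The Sherman--Morrison formula then gives
\[
\Lc(n)=\sum_jb_j^2\,\E\frac1{1+\lambda_j\alpha_j},\qquad \alpha_j=\frac1n\,u_j^\top G_{-j}^{-1}u_j.
\]
Conditional on $G_{-j}$, the variable $\alpha_j$ has mean $\tr G_{-j}^{-1}/n$ and variance at most $2\|G_{-j}^{-1}\|^2/n$. This mean is within $\|G_{-j}^{-1}\|/n$ of $m(0)$. Hence $\|\alpha_j-1/\mu\|_{L^2}\le Cn^{-1/2}$. Step 1 of Lemma~\ref{lem:global} also gives $\|1/\alpha_j\|_{L^2}\le C$. Now use
\[
\Bigl|\frac1{1+\lambda_j\alpha_j}-\frac{\mu}{\lambda_j+\mu}\Bigr|\le\frac{|\alpha_j-1/\mu|}{\alpha_j}\,\frac{\mu}{\lambda_j+\mu}.
\]

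\emph{Step 2: The data curve.} The leave-one-out residual of example $i$ is $(G^{-1}y)_i/(G^{-1})_{ii}$. By rotation invariance and the same moment bounds,
\[
\Ld(n-1)=\E\frac{(v^\top G^{-1}y)^2}{(v^\top G^{-1}v)^2}=-\mu^2(\E T)'(0)+O(n^{-1/2}S(1)).
\]
On $[0,1]$, the functions $\E T(z)$ and $S(\kappa(z))$ differ by $O(S(1)/n)$, and both have second derivatives $O(S(1))$. A difference quotient with step $n^{-1/2}$ shows that their derivatives at $0$ differ by $O(n^{-1/2}S(1))$. This proves the formula with $\Ld(n-1)$ on the left. The argument applies equally with $n=M+1$, and this shift changes the right side by $O(S(1)/n)$. The final inequality of the lemma follows from $-\mu S'(\mu)\le S(\mu)$. \qed

\section{Proofs for Section~\ref{sec:fit}: Resolvent Fitting and the Visible Region}

\subsection{Proof of Proposition~\ref{prop:fit} (Recovery on the Visible Region)}

By~\eqref{eq:Z} and regularity, $Z(\mathcal C)$ lies in a compact set $\mathcal K\subset\C_+$ that depends only on $A$, $\delta$ and $\mathcal C$.

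\emph{Step 1: The true transforms fit the data.} The functions $m-\E m$ and $T-\E T$ are analytic on $\C_+$. Their squared suprema on $\mathcal K$ are therefore bounded by a constant times their squared area norms on a slightly larger compact set. By Lemma~\ref{lem:global} and Markov's inequality, with probability at least $1-C/\log^2n$,
\[
|1/m(z)-\kappa_z|\le C\epsilon_n,\qquad |T(z)-S(1/m(z))|\le C\epsilon_nS(1)\qquad(z\in\mathcal K).
\]
On this event, minimality in~\eqref{eq:fit} gives $|\widehat S-S|\le C\epsilon_nS(1)$ at every point $1/m(z)$, $z\in\mathcal K$.

On a compact subset of the slit plane, the sector argument in Lemma~\ref{lem:global} gives $|\widehat S(\kappa)|\ge c\widehat S(1)$. Hence $\widehat S(1)\le CS(1)$. It follows that $S$ and $\widehat S$ have derivatives $O(S(1))$ on such sets.

\emph{Step 2: The points $1/m(z)$ approximate $\mathcal C$.} Let $\kappa\in\mathcal C$ and $z=Z(\kappa)$. We have $\im\kappa_z>0$ and $\im Z(\kappa_z)\ge\im z-C/n>0$. So $\Phi_n(\kappa_z)<1$ by~\eqref{eq:Z}. By Cauchy--Schwarz, the difference quotient in~\eqref{eq:Z} at $(\kappa,\kappa_z)$ has modulus at least $1-\sqrt{1-\delta}$. Therefore $|\kappa-\kappa_z|\le C/n$, and Step 1 gives $|\widehat S(\kappa)-S(\kappa)|\le C\epsilon_nS(1)$.

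The proof for $d$ is the same. On the same event, $1-zm(z)=d(1/m(z))/n+O(\epsilon_n)$, and $d(1)\asymp n$. \qed

\section{Proofs for Section~\ref{sec:hide}: Indistinguishable Targets and the Blind Region}\label{app:hide}

In this appendix, $G_0$ is the Gram matrix of the block. The matrix $U=(u_1,\dots,u_K)$ holds the latent columns of the further modes, and $u_0$ is the unit label noise. We put $\mathsf A=\operatorname{diag}(a_k)$ and
\[
G=G_0+\tfrac1nU\mathsf AU^\top.
\]

\subsection{Supporting Facts on the Limiting Spectrum}

The function $\Phi_\pi$ decreases strictly in $|\im\kappa|$. On the real line it is infinite on $-\operatorname{supp}\pi$ and strictly monotone on either side of that interval. Also $\Phi_\pi(0)\ge2$. Hence $\mathcal W_\pi$ is a bounded simply connected symmetric domain. It meets $\R$ in an interval $(\kappa_-,\kappa_+)$ that contains $[-\max\operatorname{supp}\pi,0]$.

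Let $\varrho$ be the limiting eigenvalue law of $G_0$, and let $s(\zeta)=\int\varrho(\mathrm dx)/(x-\zeta)$. The Marchenko--Pastur equation reads
\[
Z_\pi(1/s(\zeta))=-\zeta,\qquad Z_\pi(\kappa)=\kappa\Bigl(1-\int\frac{\lambda\,\pi(\mathrm d\lambda)}{\lambda+\kappa}\Bigr).
\]
By \cite{silverstein}, $s$ has continuous boundary values away from $0$. Moreover, the complement of the support of $\varrho$ is the image under $-Z_\pi$ of the real points outside $-\operatorname{supp}\pi$ at which $Z_\pi'=1-\Phi_\pi$ is positive. So the support is the single interval
\[
J=[-Z_\pi(\kappa_+),-Z_\pi(\kappa_-)]\subset(0,\infty).
\]
For $x\in J$, the point $1/s(x+i0)$ lies on $\partial\mathcal W_\pi$, and it is real only at the endpoints of $J$.

At the non-real points of $\partial\mathcal W_\pi$ we have $Z_\pi'\ne0$, because $\re(\lambda+\kappa)^{-2}<|\lambda+\kappa|^{-2}$ there. At $\kappa_\pm$ we have $Z_\pi''\ne0$. Thus $s$ continues analytically across the interior of $J$ and has square-root branch points at its ends. In particular, the density of $\varrho$ is comparable to $\dist(x,\partial J)^{1/2}$.

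Let $P$ and $Q$ be the sum and the product of the two branches of $s$. They are analytic on a complex neighborhood of $J$, and
\begin{equation}\label{eq:PQ}
P=2\re s,\quad Q=|s|^2\quad\text{on }J,\qquad\qquad Ps=s^2+Q\quad\text{near }J,\text{ off }J.
\end{equation}

We use the following case of the rigidity theorem of Knowles and Yin \cite[Theorem 3.12]{knowles}. Consider a Gaussian sample covariance matrix with bounded population spectrum, whose dimension is between $1.5n$ and $Cn$. Suppose that its finite-$n$ Marchenko--Pastur law has the following properties, uniformly in $n$:
\begin{itemize}
\item it is supported on one interval, whose edges are separated from each other and from $0$;
\item its density is bounded below away from the edges;
\item the values of its Stieltjes transform at the edges are separated from all the points $-1/\lambda_j$.
\end{itemize}
Then for all fixed $\varepsilon,B>0$, with probability at least $1-n^{-B}$, the $i$th nonzero eigenvalue is within $n^{\varepsilon-2/3}\min\{i,n+1-i\}^{-1/3}$ of the corresponding quantile, for every $i$.

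These hypotheses hold for both $G_0$ and $G$. Their population counting measures, divided by $n$, are within $O(n^{-1}\log n)$ of $\pi$ in Kolmogorov distance. The negatives of their population eigenvalues lie in a fixed compact subset of $\mathcal W_\pi$. So the finite-$n$ version of $\Phi_\pi$ exceeds $1$ on compact subsets of $\mathcal W_\pi$, and the finite-$n$ version of $Z_\pi$ converges with all derivatives near $\partial\mathcal W_\pi$. The description above therefore applies at finite $n$. The edges move by $O(n^{-1}\log n)$, and by interlacing so does the distribution function.

Consequently, for every small fixed $\varepsilon>0$, the following holds outside an event of probability smaller than any power of $n$. The eigenvalues $g_i$ of each of $G_0$ and $G$ satisfy
\begin{equation}\label{eq:rigid}
\dist(g_i,J)\le n^{-1/2}\quad\text{for all }i,\qquad
\sup_x\bigl|\#\{i:g_i\le x\}-n\varrho((-\infty,x])\bigr|\le n^\varepsilon.
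\end{equation}

\subsection{Supporting Lemma on the Score of the Gram Matrix}

Let $p$ be the size of the block and $\Lambda$ the diagonal matrix of its eigenvalues. Polar decomposition shows that $G_0$ has the density
\[
p_0(G_0)\propto(\det G_0)^{(p-n-1)/2}I(G_0),\qquad
I(G_0)=\E_V\exp\bigl(-\tfrac n2\tr(V^\top\Lambda^{-1}VG_0)\bigr),
\]
where $V$ is a uniform $p\times n$ matrix with orthonormal columns. Define the normalized score
\begin{equation}\label{eq:Xi}
\Xi=\frac2n\nabla\log p_0(G_0)=\frac{p-n-1}{n}\,G_0^{-1}+\frac2n\nabla\log I(G_0).
\end{equation}
The last term is a weighted average of the matrices $-V^\top\Lambda^{-1}V$, so its operator norm is bounded.

\begin{lemma}[Score of the Gram Matrix]\label{lem:score}
Let $\Omega_0$ be the event that $G_0$ satisfies~\eqref{eq:rigid}. Then $\E[\mathbf 1_{\Omega_0}\|\Xi-P(G_0)\|_F^2]$ is at most $n^{3\varepsilon}$ for a smooth block, and at most $C$ for a flat block.
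\end{lemma}

\begin{proof}
For a flat block, $\Xi=(3-1/n)G_0^{-1}-\mathrm{Id}$ and $P(x)=3/x-1$, so the claim is immediate. Consider a smooth block.

\emph{Step 1: Monotonicity.} The function $\log I$ is convex and invariant under orthogonal conjugation. Its gradient therefore commutes with $G_0$, and its eigenvalue on the $i$th eigenvector is nondecreasing in $g_i$. Let $\Xi_i$ be the corresponding eigenvalue of $\Xi$, and put $r_i=\Xi_i-P(g_i)$. By~\eqref{eq:Xi}, on $\Omega_0$,
\begin{equation}\label{eq:mono}
|r_i|\le C,\qquad r_i\le r_j+C(g_j-g_i)\quad\text{whenever }g_i\le g_j.
\end{equation}

\emph{Step 2: Local averages.} Let $J'\subset J$ be an interval of length $w\ge n^{-2/3}$. Let $0\le\psi\le1$ be a smooth function supported in $J'$ and equal to $1$ on its middle half, with $|\psi'|\le C/w$ and $|\psi''|\le C/w^2$. Write $\psi[x,x']=(\psi(x)-\psi(x'))/(x-x')$, with $\psi[x,x]=\psi'(x)$.

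The derivative of the vector field $G_0\mapsto\psi(G_0)$ on symmetric matrices has the eigenvalues $\psi[g_i,g_j]$, $i\le j$. Its divergence with respect to $p_0$ is thus
\[
\mathcal D=\sum_{i\le j}\psi[g_i,g_j]+\frac n2\sum_i\Xi_i\psi(g_i).
\]
Integrate by parts twice. There are no boundary terms, because $p_0$ vanishes to high order where $\det G_0=0$. This gives
\[
\E\mathcal D^2=\E\sum_{i\le j}\psi[g_i,g_j]^2-\E\,\nabla^2\log p_0\bigl[\psi(G_0),\psi(G_0)\bigr].
\]
By convexity of $\log I$, the second term, including its sign, is at most $\frac p2\E\sum_i\psi(g_i)^2/g_i^2\le Cn^2$. On $\Omega_0$, every interval of length $w$ contains at most $Cnw$ eigenvalues. Also $|\psi[x,x']|\le C/(w+|x-x'|)$, and $\psi[x,x']$ vanishes unless $x$ or $x'$ lies in $J'$. So the first sum is at most $Cn^2$ on $\Omega_0$, and it is polynomially bounded elsewhere. Hence $\E\mathcal D^2\le Cn^2$.

For fixed $x'$, the total variation of $x\mapsto\psi[x,x']$ is at most $C/(w+\dist(x',J'))$. Use~\eqref{eq:rigid} to replace the counting measure by $n\varrho$, one variable at a time. The diagonal terms contribute $O(n)$. On $\Omega_0$ we get
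\[
\sum_{i\le j}\psi[g_i,g_j]=\frac{n^2}2\iint\psi[x,x']\,\varrho(\mathrm dx)\varrho(\mathrm dx')+O(n^{1+\varepsilon}\log n).
\]
By~\eqref{eq:PQ}, the double integral equals $-\int\psi P\,\mathrm d\varrho$. Replacing this last integral by its empirical version gives
\begin{equation}\label{eq:avg}
\Bigl|\sum_ir_i\psi(g_i)\Bigr|\le\frac{2|\mathcal D|}n+Cn^\varepsilon\log n\qquad\text{on }\Omega_0.
\end{equation}

\emph{Step 3: From averages to individual eigenvalues.} Put $L=\lfloor n^{1/2-\varepsilon}\rfloor$. Partition $J$ into consecutive intervals $J_1,\dots,J_L$ whose $\varrho$-masses are proportional to $\min\{l,L+1-l\}$. Then
\[
N_l:=n\varrho(J_l)\asymp n^{2\varepsilon}\min\{l,L+1-l\},\qquad cL^{-4/3}\le|J_l|\le C/L,
\]
where the bounds on the lengths follow from the square-root behavior of the density. Let $\psi_l$ be the function of Step 2 for $J_l$. On $\Omega_0$, both $\sum_i\psi_l(g_i)$ and the number of eigenvalues in $J_l$ are comparable to $N_l$.

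Let $\bar r_l$ be the average of the $r_i$ with weights $\psi_l(g_i)$. By~\eqref{eq:avg},
\[
\E[\mathbf 1_{\Omega_0}\bar r_l^2]\le Cn^{2\varepsilon}N_l^{-2}\log^2n.
\]
If $g_i\in J_l$ with $1<l<L$, then~\eqref{eq:mono} gives $|r_i|\le|\bar r_{l-1}|+|\bar r_{l+1}|+C/L$. There are $O(n^{2\varepsilon})$ other eigenvalues, and for them we use $|r_i|\le C$. Therefore
\[
\E\Bigl[\mathbf 1_{\Omega_0}\sum_ir_i^2\Bigr]\le Cn^{2\varepsilon}\log^2n\sum_l\frac1{N_l}+\frac{Cn}{L^2}+Cn^{2\varepsilon}\le n^{3\varepsilon}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv} (Indistinguishability of the Raw Data)}

\emph{Step 1: Reduction to $(G,y)$.} Given $(G,y)$, the rotated feature matrix is uniform among the matrices with Gram matrix $G$. The remaining features are independent of these variables and have the same law in both models. So it suffices to compare the laws of $(G,y)$.

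The joint density of $(G,U,u_0)$ is $p_0(G-U\mathsf AU^\top/n)$ times the standard Gaussian densities of $U$ and $u_0$. Its negative logarithmic gradient in $u_k$, with $G$ held fixed, is
\[
w_k=u_k+a_k\Xi u_k.
\]

\emph{Step 2: The conditional score is nearly Gaussian.} For $x\in J$ define
\[
v_k(x)=\frac1{1+a_kP(x)+a_k^2Q(x)}=\frac{|\kappa|^2}{|a_k+\kappa|^2},\qquad \kappa=\frac1{s(x+i0)}\in\partial\mathcal W_\pi.
\]
Extend $v_k$ to $\R$ by its values at the endpoints of $J$. Then $c\le v_k\le C$ and $|v_k-1|\le Ca_k$. We claim that
\begin{equation}\label{eq:key}
\|u_k-v_k(G)w_k\|_{L^2}\le Ca_k(K+\beta_n).
\end{equation}
The vector on the left has norm at most $Ca_k(1+\|G_0^{-1}\|)|u_k|$, so the event on which~\eqref{eq:rigid} fails is negligible. We work on its complement.

Since $u_k$ is independent of $G_0$, Lemma~\ref{lem:score} bounds $(\Xi-P(G_0))u_k$ by $C\beta_n$ in $L^2$. To handle $P(G_0)u_k$, take a fixed contour around $J$, close enough that $P$ and $Q$ are analytic on and inside it. On this contour use the identity
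\[
(\zeta-G_0)^{-1}U=(\zeta-G)^{-1}U\Bigl(\mathrm{Id}+\tfrac1n\mathsf AU^\top(G_0-\zeta)^{-1}U\Bigr).
\]
Condition on $G_0\in\Omega_0$. Each entry of $U^\top(G_0-\zeta)^{-1}U/n-s(\zeta)\mathrm{Id}$ is $O(n^{-1/2})$ in $L^4$, and each column of $U$ has norm $O(\sqrt n)$ in $L^4$. Hence, up to an error $O(K)$ in $L^2$,
\[
P(G_0)u_k=\frac1{2\pi i}\oint P(\zeta)\bigl(1+a_ks(\zeta)\bigr)(\zeta-G)^{-1}u_k\,\mathrm d\zeta.
\]
Substitute $Ps=s^2+Q$. The term with $s^2$ integrates to zero, because it is analytic outside the contour and decays like $|\zeta|^{-3}$. The integral therefore equals $(P(G)+a_kQ(G))u_k$. We have shown that
\[
w_k=\bigl(\mathrm{Id}+a_kP(G)+a_k^2Q(G)\bigr)u_k+O_{L^2}\bigl(a_k(K+\beta_n)\bigr).
\]
By the first part of~\eqref{eq:rigid}, the matrix in parentheses is within $Ca_kn^{-1/2}$ of $v_k(G)^{-1}$ in operator norm. This proves~\eqref{eq:key}.

\emph{Step 3: Interpolation and integration by parts.} For $\tau\in[0,1]$, put
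\[
b_k(\tau)=\sqrt{\max\{-\Delta_k,0\}+\tau\Delta_k},\qquad y=u_0+\sum_kb_k(\tau)u_k.
\]
A dot denotes the derivative in $\tau$. Let $F=F(G,y)$ be smooth and compactly supported, with $|F|\le1$. Integration by parts in $u_0$ gives, for $0<\tau<1$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm d\tau}\E F=\E\Bigl[F\sum_k\dot b_k\,u_0^\top u_k\Bigr].
\end{equation}
Consider the vector field that moves $u_k$ by $v_k(G)u_0$ and moves $u_0$ by $-b_kv_k(G)u_0$, with $G$ fixed. It leaves $(G,y)$ unchanged, so it annihilates $F$. Integrating by parts against the joint density gives
\begin{equation}\label{eq:ward}
0=\E\Bigl[F\Bigl(u_0^\top v_k(G)w_k-b_k\bigl(u_0^\top v_k(G)u_0-\tr v_k(G)\bigr)\Bigr)\Bigr].
\end{equation}
Multiply~\eqref{eq:ward} by $\dot b_k$, sum over $k$, and subtract from~\eqref{eq:deriv}. Put $\Theta=\frac12\sum_k\Delta_kv_k(G)$. Since $b_k\dot b_k=\Delta_k/2$,
\[
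\frac{\mathrm d}{\mathrm d\tau}\E F=\E\Bigl[F\Bigl(\sum_k\dot b_k\,u_0^\top\bigl(u_k-v_k(G)w_k\bigr)+u_0^\top\Theta u_0-\tr\Theta\Bigr)\Bigr].
\]
The vector $u_0$ is independent of $(G,U)$, and $\int_0^1|\dot b_k|\,\mathrm d\tau=\sqrt{|\Delta_k|}$. By~\eqref{eq:key},
\[
|\E^+F-\E^-F|\le C(K+\beta_n)\sum_ka_k\sqrt{|\Delta_k|}+\sqrt n\,\sup_{x\in J}\Bigl|\sum_k\Delta_kv_k(x)\Bigr|.
\]
Finally, $\sum_k\Delta_kv_k(x)=-|\kappa|^2\im f(\kappa)/\im\kappa$ with $\kappa\in\partial\mathcal W_\pi$. This is $O(\sup_{\mathcal N}|f|)$. Near the two real points $\kappa_\pm$, the bound follows from Cauchy's estimate for $f'$. \qed

\subsection{Proof of Lemma~\ref{lem:rational} (Extremal Rational Functions)}

Let $\phi$ map $\mathcal W$ conformally onto the unit disc, with $\phi$ real and increasing on $\mathcal W\cap\R$. For real $x\in\mathcal W$, put
\[
B_x(\kappa)=\frac{\phi(\kappa)-\phi(x)}{1-\phi(x)\phi(\kappa)},\qquad \mathsf G(\kappa,x)=-\log|B_x(\kappa)|.
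\]
This is the Green function of $\mathcal W$. For real arguments, it decreases as the two points move apart.

\emph{Step 1: Choice of poles.} The probability of hitting $E$ before leaving $\mathcal W$ is the Green potential of the equilibrium measure of $E$. This measure is absolutely continuous, since the potential extends by reflection across the interior of $E$. Truncating its density gives a measure $\nu$ on $E$ with bounded density such that
\[
\int\mathsf G(\kappa,x)\,\nu(\mathrm dx)\le1\quad\text{for all }\kappa\in\mathcal W,\qquad \int\mathsf G(\mu,x)\,\nu(\mathrm dx)\ge h-\varepsilon.
\]
Choose $K=\lfloor\frac12\nu(E)\log n\rfloor$ points $p_1<\dots<p_K$ in $E$ with $\nu([p_k,p_{k+1}])=2/\log n$. They are $c/\log n$ apart. For $l\ne k$, compare $\mathsf G(p_k,p_l)$ with its $\nu$-average over the interval adjacent to $p_l$ on the side of $p_k$. By monotonicity,
\[
\sum_{l\ne k}\mathsf G(p_k,p_l)\le\tfrac12\log n.
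\]
By convergence of Riemann sums,
\[
\sum_l\mathsf G(x_n,p_l)\ge\tfrac12(h-\varepsilon-o(1))\log n.
\]
Moving each point by $O(1/n)$ changes these sums by $o(1)$, so the points can be placed in the prescribed set.

\emph{Step 2: Removal of the analytic part.} Let $B=\prod_kB_{p_k}$, and let $\tilde f$ be the sum of the principal parts of $1/B$. By Step 1, the residues of $\tilde f$ are real and $O(\sqrt n)$.

Choose a level curve $\Gamma=\{|\phi|=r\}$ that surrounds $E$ and $\mu$. Since $K=O(\log n)$, we can fix $r<1$ so close to $1$ that $1/|B|\le n^\varepsilon$ on $\Gamma$. The Cauchy integral of $1/B$ over $\Gamma$ equals $-\tilde f$ outside $\Gamma$ and $1/B-\tilde f$ inside it. At a fixed distance from $\Gamma$, this integral and its derivative are $O(n^\varepsilon)$.

Step 1 gives $1/B(x_n)\ge n^{(h-\varepsilon)/2-o(1)}$. At $x_n$, every factor of $B$ is positive and has logarithmic derivative at least $c$. So $|(1/B)'(x_n)|$ has the same lower bound. Since $\varepsilon<h/4$, these bounds dominate $n^\varepsilon$. The function $f_n=n^{-1/2-3\varepsilon}\tilde f$ has all the stated properties. \qed

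\section{Proofs for Section~\ref{sec:main}: Minimax Exponent and Extrapolation Horizon}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:exponent} (Minimax Extrapolation Exponent)}

Put $M=\lfloor Rn\rfloor$, $\mu=\mu(R)$ and $\omega=\omega(R)$. By convergence of Riemann sums, $\mu_M\to\mu$, and $\Phi_n\to\Phi$ locally uniformly on the slit plane.

\emph{Step 1: Upper bound.} From any point of $\{\Phi\le1\}$, an open vertical ray directed away from $\R$ lies in the open set $\{\Phi<1\}\setminus\R$. Brownian motion started at the tip of a ray hits the ray immediately. So $\omega$ is also the probability of entering this open set before hitting the slit.

Fix a small $\varepsilon>0$. By exhaustion, we can choose a compact set $\mathcal C\subset\{\Phi<1\}\cap\C_+$ and a domain $O$ with compact closure in the slit plane, with the following property. Brownian motion from $\mu$ enters the interior of $\mathcal C$ or of its mirror image before leaving $O$ with probability greater than $\omega-\varepsilon$. By lower semicontinuity, the same holds for starting points in a fixed disc around $\mu$.

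On the event of Proposition~\ref{prop:fit}, the analytic function $(\widehat S-S)/S(1)$ is $O(1)$ on $O$. It is $O(\epsilon_n)$ on $\mathcal C$, and by symmetry on the mirror image of $\mathcal C$. The logarithm of its modulus is subharmonic, so the function is $O(\epsilon_n^{\omega-\varepsilon})$ on the disc around $\mu$. The same holds for $(\widehat d-d)/n$, and Cauchy's estimate extends both bounds to the derivatives.

Since $-d'\asymp n$ near $\mu$, we get $|\widehat\mu-\mu_M|\le C\epsilon_n^{\omega-\varepsilon}$. By Lemma~\ref{lem:curves}, both forecasts in~\eqref{eq:forecast} have error at most $C\epsilon_n^{\omega-\varepsilon}\Lc(M)$.

\emph{Step 2: Lower bound when $\Phi(\mu)\le1$.} Here $\omega=1$. Take labels that are pure noise, with variance $1$ or $1+cn^{-1/2}$. For small $c$, the two sample laws are within $1/10$ in total variation. Each loss is of order one and proportional to the variance. Le Cam's two-point argument gives $\mathcal E_n(M)\ge c'n^{-1/2}$.

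\emph{Step 3: Lower bound when $\Phi(\mu)>1$.} Take a smooth block, and let $E=-\ell([t_0,t_1])$. As $t_0\downarrow0$ and $t_1\uparrow\infty$, the domains $\mathcal W_\pi$ increase to $\{\Phi>1\}$ and the intervals $E$ increase to $(-\infty,0)$. A Brownian path stopped on the slit is compact. Hence the probability $h$ of Lemma~\ref{lem:rational} tends to $1-\omega$. Fix $\varepsilon>0$ small, and choose $t_0,t_1$ with $h\ge1-\omega-\varepsilon$.

Apply Lemma~\ref{lem:rational} to $\mathcal W_\pi$, with poles among the points $-\ell(j/n)$. Remove the corresponding modes from the block and use them as the further modes. The spectrum is then exactly that of Assumption~\ref{as:profile}. Proposition~\ref{prop:tv} gives
\[
\mathrm{TV}(\PP^+,\PP^-)\le n^{o(1)-\varepsilon/2}+Cn^{-\varepsilon}\to0.
\]
In both models $\Lc(M)=1+o(1)$, and $S^+-S^-=f_n$. By Lemma~\ref{lem:curves}, each of the two losses differs between the models by at least
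\[
cn^{-(1-h)/2-4\varepsilon}-Cn^{-1/2}\ge n^{-\omega/2-5\varepsilon},
\]
provided $\varepsilon$ is small compared with $1-\omega$. The losses do not depend on the random rotation. Le Cam's argument, followed by $\varepsilon\downarrow0$, completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:power} (Power-Law Spectra)}

For $\ell(t)=t^{-q}$, the limit of $d(\kappa)/n$ is $\Lambda_q\kappa^{-1/q}$, where $\Lambda_q=(\pi/q)/\sin(\pi/q)$. Hence $\mu(R)=(\Lambda_q/R)^q$. For real $\kappa>0$ we have $n\Phi_n=d+\kappa d'$, so $\Phi(\mu(R))=R/R_\star$. This gives $\omega=1$ for $R\le R_\star$. Now let $R>R_\star$.

\emph{Upper bound.} Since $|\lambda+\kappa|\le\lambda+|\kappa|$, the disc $|\kappa|<\mu(R_\star)$ lies in $\{\Phi>1\}$. In this disc slit along the negative axis, the circle has harmonic measure $\frac4\pi\arctan\sqrt{\mu(R)/\mu(R_\star)}$ from $\mu(R)$. This is less than $1$.

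\emph{Lower bound.} If $\re\kappa\ge\mu(1)/2$, then $|\lambda+\kappa|^2\ge\lambda(\lambda+\mu(1))$, so $\Phi(\kappa)\le1$. The map $\kappa\mapsto\arccos(1-2\kappa/\mu(1))$ sends the complementary slit half-plane onto a vertical strip of width $\pi/2$. From a point $t\mu(1)$ with $0<t<1/2$, the vertical line therefore has harmonic measure $\frac2\pi\arccos(1-2t)=\frac4\pi\arcsin\sqrt t$. Take $t=R^{-q}$.

\emph{The case $q=2$.} The limit of $Z(\kappa)$ is $\kappa-\frac\pi2\sqrt\kappa$. By~\eqref{eq:Z}, $\Phi(\kappa)=\pi/(4\re\sqrt\kappa)$. In the coordinate $\sqrt\kappa$, the Brownian motion runs in the strip $0<\re\sqrt\kappa<\pi/4$ and starts at $\pi/(2R)$. It exits on the right with probability $2/R$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon} (Extrapolation Horizon)}

Multiply the eigenvalues by $n^q$, and put $\mu=\mu_M$. Then $\mu\asymp(n/M)^q$, so $\sqrt\mu\log n\asymp(M_\star/M)^{q/2}$.

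\emph{Step 1: Upper bound.} If $\re\kappa\ge A$, then $\Phi_n(\kappa)\le d(A)/n\le1/2$. Apply Proposition~\ref{prop:fit} to a fixed disc $\mathcal C\subset\C_+$ far to the right. Define
\[
F(w)=\frac{\widehat S(\mu w^2)-S(\mu w^2)}{w\,\bigl(\widehat S(\mu)+S(\mu)\bigr)},\qquad \re w\ge\tfrac12.
\]
For $\lambda\ge0$ we have $|\lambda+w^2|\ge|w|\re w$, and hence $(\lambda+1)/|\lambda+w^2|\le C|w|$. So $|F|\le C$ on this half-plane.

Since $S(1)\le CS(\mu)$, we also have $|F|\le C\epsilon_n$ on a disc with center $w_0\mu^{-1/2}$ and radius $r_0\mu^{-1/2}$. Here $w_0$ and $r_0$ are fixed, and the disc lies in $\{\re w\ge2\}$. Consider the Green function of the half-plane with its pole at the center of this disc. It is at most $C$ on the boundary of the disc, and at least $c\sqrt\mu$ on $\{|w-1|\le1/4\}$. The maximum principle gives
\[
|F(w)|\le\eta:=C\epsilon_n^{c\sqrt\mu}\qquad\text{for }|w-1|\le1/4.
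\]
The same bound holds with $d$ in place of $S$.

Suppose that $\eta$ is below a small constant. Then on $\{|\kappa-\mu|\le\mu/4\}$ we have $|\widehat S-S|\le C\eta S(\mu)$ and $|\widehat d-d|\le C\eta M$. Cauchy's estimate and $-\mu d'(\mu)\asymp M$ give $\widehat\mu=(1+O(\eta))\mu$. By Lemma~\ref{lem:curves}, the forecasts have error $O(\eta+M^{-1/2})\Lc(M)$. If $\eta$ is not small, the forecast zero has error at most $C\Lc(M)$. This proves (i).

\emph{Step 2: A Chebyshev perturbation.} Let $k=\lceil\log n\rceil$, and let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. Put $\sigma_i=i/(20k^2)$ for $1\le i\le4$, and
\[
f(\kappa)=\frac{k}{\kappa\,\Pi(\kappa)},\qquad \Pi(\kappa)=\mathrm{Ch}_k(1+2\kappa)\prod_{i=1}^4\Bigl(1+\frac\kappa{\sigma_i}\Bigr).
\]
This function has $K=k+5$ simple poles, all in $[-1,0]$.
\begin{itemize}
\item The pole at $0$ has residue $k$.
\item The poles at $-\sigma_i$ have residues $O(k)$, because $\mathrm{Ch}_k(1-2\sigma_i)=\cos(2k\arcsin\sqrt{\sigma_i})\ge1/2$.
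\item The remaining poles are $-\sin^2(\theta_j/2)$, where $\theta_j=(2j-1)\pi/(2k)$ and $1\le j\le k$. Their moduli are of order $j^2/k^2$ and at least $1/(4k^2)$. At the $j$th of them, the derivative of $\mathrm{Ch}_k(1+2\kappa)$ has modulus $2k/\sin\theta_j$, and the product over $i$ has modulus at least $cj^8$. So the residue is $O(kj^{-9})$.
\end{itemize}
Writing $f(\kappa)=\sum_l\Delta_l/(a_l+\kappa)$, we obtain
\[
\sum_l|\Delta_l|\le Ck,\qquad \sum_la_l\sqrt{|\Delta_l|}\le Ck^{-3/2}.
\]

Take the spectrum equal to $(j/n)^{-q}$ for $j\le n$, to $1$ for $n<j\le5n$, and to $(j/(5n))^{-q}$ for $j>5n$. Insert the $k+4$ positive numbers $a_l$ as additional eigenvalues. After division by $n^q$, this spectrum satisfies Assumption~\ref{as:power}.

Use the plateau as a flat block. Then $\partial\mathcal W_\pi$ is the circle $|1+\kappa|=2$. Within distance $1/2$ of this circle, $1+2\kappa$ is at distance at least $1$ from $[-1,1]$. So $|\Pi(\kappa)|\ge c(1+\sqrt2)^k\ge cn^{0.8}$ there. Proposition~\ref{prop:tv} gives
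\[
\mathrm{TV}(\PP^+,\PP^-)\le Ck^{-1/2}+Ckn^{-0.3}\to0.
\]

\emph{Step 3: Separation of the losses.} Suppose that $M/M_\star$ is bounded away from zero. Then $\mu k^2\le C$, so $\Pi(\mu)\le C$. Since $\Pi'(\mu)>0$,
\[
-\mu^2f'(\mu)\ge\mu f(\mu)=k/\Pi(\mu)\ge ck.
\]
In both models $\mu S(\mu)\le Ck$. By Lemma~\ref{lem:curves}, each loss differs between the models by at least $ck$, while $\Lc(M)\le Ck$. Le Cam's argument proves (ii).

If $M/M_\star\to\infty$, then $\mu k^2\to0$. The model $+$ has noise variance $1+k$, so both of its losses are at least $k$. The model $-$ has unit noise, and all its other energy sits on eigenvalues at least $1/(20k^2)$. Hence
\[
\mu S^-(\mu)\le1+Ck\cdot\mu k^2=o(k).
\]
By Lemma~\ref{lem:curves}, both of its losses are $o(k)$. This proves (iii). The final equivalence follows from (i), and from (ii) applied along subsequences. \qed

\end{document}
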